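# Regional Controllability of Riemann–Liouville Diffusion Equations and the Length of the Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how thin finitely many actuators can be if they are to control approximately, in a subregion, a Riemann–Liouville diffusion system of order $0<\alpha\le 1$ with Neumann conditions. In any bounded Lipschitz domain of $\mathbb R^n$, $n\ge2$, every ball whose five-fold dilate lies in the domain is controlled by one scalar input, acting through an explicit density on an analytic arc. No spectral condition is needed, and the result extends to flat parts of the boundary. Conversely, on a box having two sides with rational squared ratio, no finite family of actuators supported on a set of zero length controls any open subregion, whatever their profiles. On such boxes the same failure occurs for sufficiently small zones, and for piecewise polynomial profiles on polyhedral zones of any size. Thus, on cubes of every dimension $n\geq 2$, the least Hausdorff dimension from which some open subregion can be controlled is one. For measure actuators and $n\le3$, the internal results persist under bounded Lipschitz reaction terms. We apply them to the linear part of a population model on the square.

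## 1. Introduction

A distributed system is usually driven by finitely many devices. Each of them, called an actuator, has a fixed spatial profile and an intensity that varies in time. For diffusion systems, approximate controllability in the whole domain is decided by a rank condition, which requires at least as many actuators as the multiplicity of each eigenvalue [9]. On a square or a cube these multiplicities are unbounded, so no finite family is enough (see [4, Section 3.4]).

Regional controllability asks for less: the target is prescribed only in a subregion $\omega$, or on a part $\Gamma$ of the boundary [8]. A family of actuators may fail in the whole domain and still succeed in $\omega$. The difficulty is that the eigenfunctions are no longer orthogonal in $\omega$, so the problem does not split into eigenspaces.

For Riemann–Liouville systems, Ge, Chen and Kou [10] developed the linear regional theory and reduced controllability on $\Gamma$ to controllability in an adjacent subregion $\omega$. Tajani, El Alaoui and Torres [17] followed this route for semilinear systems. Their Theorem 3.3 assumes that the linear part is approximately $\omega$-controllable, and their examples concern a square with one zonal or one pointwise actuator. The assumption is not verified there, and the rank condition cannot provide it. Which actuators satisfy it?

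We show that the size of the support which matters is its *length*, in every dimension $n\ge2$.

* One actuator carried by an explicit arc controls a ball, in every bounded Lipschitz domain containing the five-fold dilate of that ball. The same holds at flat boundary points and right-angled corners (Theorem 3.1).
* On a box having two sides with rational squared ratio, finitely many actuators supported on a set of zero length control no open subregion. Their profiles may be arbitrary distributions. Sufficiently small zones fail too, as do piecewise polynomial profiles on polyhedral meshes (Theorem 3.2).
* On a rectangle, one explicit actuator on a side controls every Lipschitz subregion whose closure misses some line parallel to that side which meets the rectangle (Theorem 3.3).

In particular, the assumption of [17] fails in both of its examples, and it becomes true with a suitable actuator on a curve.

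The closest earlier results answer different questions. The rank condition is stated in [10, Theorem 3.1] as a criterion for zonal actuators to control $\Gamma$. Our actuators control boundary subregions of the square while violating it. Green, Le Balc'h, Martin and Orsoni [12] prove observability of the heat equation from all sets of dimension greater than $n-1$, and its failure from finite sets. There the solution is measured at every point of the set, and the initial state is not localized. Agranovsky and Quinto [2] describe the hypersurfaces on which a wave in a crystallographic domain, with data supported in the interior, can vanish for all times. They do not treat smaller sets together with a prescribed support for the data.

Section 2 introduces the system and reduces its controllability to a uniqueness question. The main theorems and two consequences are proved in Section 3. Section 4 returns to the examples of [17], and Section 5 records what remains open.

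## 2. Problem Setting and Preliminaries

**Definition 2.1** (See [14]). For $0<\alpha<1$, the Riemann–Liouville integral and derivative are
$$
\mathrm I^{\alpha}_{0^+}y(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}y(s)\,ds,\qquad {}^{RL}\mathrm D^\alpha_{0^+}=\frac d{dt}\,\mathrm I^{1-\alpha}_{0^+}.
$$
For $\alpha=1$ we use the ordinary derivative, and $\mathrm I^0_{0^+}$ is the identity.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $T>0$ and $0<\alpha\le1$. We consider
$$
\begin{cases}
{}^{RL}\mathrm D^\alpha_{0^+}y=\Delta y+\sum_{j=1}^m u_j(t)g_j&\text{in }\Omega\times(0,T],\\
\partial_\nu y=0&\text{on }\partial\Omega\times(0,T],\\
\lim_{t\to0^+}\mathrm I^{1-\alpha}_{0^+}y=y_0\in L^2(\Omega).
\end{cases}\tag{1}
$$
The control belongs to $L^q(0,T;\mathbb R^m)$ for a fixed $q\in(1/\alpha,\infty]$. When $\alpha>1/2$ one may take $q=2$, as in [17].

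Let $A=-\Delta$ with Neumann conditions, let $\Pi_\lambda$ be the projection on the eigenspace of $\lambda$, and let $S(\tau)=e^{-\tau A}$. We write $X^s=D((1+A)^{s/2})$ for $s\ge0$, and $X^{-s}$ for its dual. Thus $X^1=H^1(\Omega)$.

An *actuator* $g_j$ is a real element of some $X^{-s}$. By interior elliptic regularity, every real distribution with compact support in $\Omega$ is an actuator.

When $\Omega=\prod_i(0,a_i)$ is a box, we put
$$
\Lambda=\prod_i\frac{\pi}{a_i}\mathbb Z,\qquad e_k(x)=\prod_i\cos(k_ix_i).
$$
Then
$$
\Pi_\lambda g=\frac1{|\Omega|}\sum_{k\in\Lambda,\ |k|^2=\lambda}\langle g,e_k\rangle\, e_k. \tag{2}
$$
Through this formula, every real distribution on $\mathbb R^n$ supported in $\overline\Omega$ defines an actuator. A density on $\partial\Omega$ represents a controlled boundary flux.

**Lemma 2.2** (See [11]). *For $0<\alpha<1$, the Wright function*
$$
\Phi_\alpha(z)=\sum_{k\ge0}\frac{(-z)^k}{k!\,\Gamma(1-\alpha-\alpha k)}
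$$
*is entire and is a probability density on $(0,\infty)$. It is $O(e^{-|z|})$ in a sector around the positive axis, and*
$$
\int_0^\infty e^{-\zeta t}\,\alpha\tau t^{-1-\alpha}\Phi_\alpha(\tau t^{-\alpha})\,dt=e^{-\tau\zeta^\alpha},\qquad \tau,\zeta>0.
$$

As in [10, 17], the mild solution of (1) is
$$
y_u(t)=\mathbb P_\alpha(t)y_0+\sum_j\int_0^t\mathbb P_\alpha(t-s)g_j\,u_j(s)\,ds,
$$
where $\mathbb P_1=S$ and, for $\alpha<1$,
$$
\mathbb P_\alpha(t)=\alpha t^{-1-\alpha}\int_0^\infty\tau\,\Phi_\alpha(\tau t^{-\alpha})S(\tau)\,d\tau. \tag{3}
$$
The smoothing estimates for $S$ give
$$
\|\mathbb P_\alpha(t)\|_{X^\sigma\to X^{\sigma+s}}\le Ct^{\alpha-1-\alpha s/2},\qquad 0\le s\le2,\quad 0<t\le T. \tag{4}
$$

**Definition 2.3** (Cf. [10, 17]). Let $\omega\subset\Omega$ and $\Gamma\subset\partial\Omega$ be nonempty and relatively open.

(i) The system is *approximately $\omega$-controllable* if the restrictions $y_u(T)|_\omega$ that belong to $H^1(\omega)$ are dense in $H^1(\omega)$.

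(ii) It is *approximately controllable on $\Gamma$* if the traces of the states $y_u(T)$ that belong to $H^1(\Omega)$ are dense in $H^{1/2}(\Gamma)$, the space of restrictions of $H^{1/2}(\partial\Omega)$.

Since $\mathbb P_\alpha(T)y_0\in X^2$, these properties of (1) do not depend on $y_0$.

We call $\varphi\in C_c^\infty(\Omega)$ *invisible* if $\langle\Pi_\lambda g_j,\varphi\rangle=0$ for all $\lambda$ and $j$.

**Lemma 2.4.** *If $\varphi$ is invisible, then $\langle y_u(T),\varphi\rangle$ does not depend on $u$. Hence a nonzero invisible function supported in $\omega$ rules out approximate $\omega$-controllability.*

*Proof.* We have $y_u(T)-\mathbb P_\alpha(T)y_0=\sum_j\sum_\lambda F_j(\lambda)\Pi_\lambda g_j$ with bounded functions $F_j$. The series converges in some $X^{-s}$, and $\varphi\in X^s$. ∎

**Lemma 2.5.** *Let $m=1$ and $g_1=g$. Suppose that, for some $\delta\in[0,1)$,*
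$$
\|S(\tau)g\|_{H^1(\omega)}\le C(1+\tau^{-\delta}),\qquad\tau>0. \tag{5}
$$
*Suppose also that the only $\ell\in H^1(\omega)'$ with $\ell(\Pi_\lambda g)=0$ for all $\lambda$ is $\ell=0$. Then (1) is approximately $\omega$-controllable by controls in $C_c^\infty(0,T)$. If $g\in X^{-3}$, these controls give final states in $H^1(\Omega)$.*

*Proof.* Take $y_0=0$. By (3) and (5),
$$
\|\mathbb P_\alpha(t)g\|_{H^1(\omega)}\le Ct^{\alpha-1}(1+t^{-\alpha\delta}),
$$
so the final states lie in $H^1(\omega)$. Let $\ell$ vanish on all of them, and put $h(\tau)=\ell(S(\tau)g)$ and $k(t)=\ell(\mathbb P_\alpha(t)g)$. Then $k=0$ on $(0,T)$.

The function $k$ is analytic on $(0,\infty)$. This follows from (3) and Lemma 2.2 if $\alpha<1$, and from the analyticity of $S$ if $\alpha=1$. So $k\equiv0$. Its Laplace transform is $\int_0^\infty e^{-\tau\zeta^\alpha}h(\tau)\,d\tau$, whence $h\equiv0$. Since $h(\tau)=\sum_\lambda e^{-\lambda\tau}\ell(\Pi_\lambda g)$, uniqueness for Dirichlet series gives $\ell(\Pi_\lambda g)=0$ for all $\lambda$. Thus $\ell=0$.

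Finally, $\Phi_\alpha$ is bounded on $(0,\infty)$. So the multiplier of $\mathbb P_\alpha(t)$ is $O(\lambda^{-2})$, locally uniformly in $t>0$. This proves the last assertion. ∎

To measure supports we use the Hausdorff content
$$
\mathcal H^1_\infty(K)=\inf\Big\{\sum_ir_i:\ K\subset\bigcup_iB(x_i,r_i)\Big\}.
$$
We say that $K$ has *zero length* if $\mathcal H^1_\infty(K)=0$, or equivalently if its one-dimensional Hausdorff measure vanishes. Every set of Hausdorff dimension less than one has zero length.

**Definition 2.6.** A compactly supported distribution $g$ on $\mathbb R^n$ is *elementary* if
$$
P(\partial)g=\sum_{i=1}^N w_i*f_i,
$$
where $P$ is a nonzero polynomial, the $w_i$ are compactly supported radial distributions, and the $f_i$ have compact supports of zero length.

**Lemma 2.7.** *Elementary distributions form a vector space that is invariant under coordinate reflections. It contains:*

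*(a) all distributions with compact support of zero length;*

*(b) all compactly supported distributions that are radial about some point;*

*(c) all products $p(x)e^{\zeta\cdot x}\mu_D$, where $p$ is a polynomial, $\zeta\in\mathbb C^n$, and $\mu_D$ is Lebesgue measure on a compact convex polytope $D$ of any dimension.*

*Proof.* To add two elementary distributions, multiply their polynomials. The invariance, (a) and (b) are immediate.

For (c), let $x\in D$ not be a vertex. Then $x$ is in the relative interior of a face of positive dimension. If $v$ is the direction of an edge of that face, then $\partial_v\mu_D=0$ near $x$. So $(\partial_v-\zeta\cdot v)^{1+\deg p}$ annihilates the product near $x$. Composing these operators over all edges leaves a distribution supported at the vertices. ∎

We need one fact from number theory.

**Lemma 2.8** (See [7, Theorem 9.12]). *For each integer $d\ge1$, the primes of the form $x^2+dy^2$ have positive Dirichlet density. In particular, the sum of their reciprocals diverges.*

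## 3. The Regional Controllability Problem

We use two independent hypotheses on the domain.

* $(H_1)$ In suitable Euclidean coordinates, $\Omega\cap B(0,5r)=Q\cap B(0,5r)$, where $r>0$ and $Q=\{x: x_i>0\text{ for } i\in I\}$ for some $I\subset\{1,\dots,n\}$.
* $(H_2)$ $\Omega=\prod_i(0,a_i)$ and $(a_1/a_2)^2\in\mathbb Q$.

For $I=\emptyset$, hypothesis $(H_1)$ only says that $\Omega$ contains the ball $B(0,5r)$. The other choices of $I$ describe flat boundary points and right-angled corners. Hypothesis $(H_2)$ holds for squares and cubes.

Define the curve
$$
c(s)=(s,\,2^{-s},\,3^{-s},\,5^{-s},\dots)\in\mathbb R^n,
$$
where the bases are the first $n-1$ primes. Under $(H_1)$, the *filament actuator*
$$
\langle g,f\rangle=\int_2^{9/2}\frac{f(r\,c(s))}{\sin(\pi s/5)}\,ds \tag{6}
$$
is a positive measure on a compact analytic arc in $\Omega\setminus B(0,2r)$.

The following theorems hold for every $\alpha\in(0,1]$ and every $T>0$.

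**Theorem 3.1.** *Assume $(H_1)$. With the single actuator (6), system (1) is approximately $\omega$-controllable for every Lipschitz open set $\omega\subset\Omega\cap B(0,r)$. If $n\le3$, it is also approximately controllable on every $\Gamma\subset\partial\Omega\cap B(0,r)$.*

**Theorem 3.2.** *Assume $(H_2)$, let $\omega\subset\Omega$ be nonempty and open, and let $m\ge1$. There is $\kappa=\kappa(\Omega,\omega,m)>0$ with the following property. Let $g_1,\dots,g_m$ be real distributions supported in $\overline\Omega$, and suppose that either*

*(i) $\mathcal H^1_\infty\big(\bigcup_j\operatorname{supp}g_j\big)<\kappa$, or*

*(ii) every $g_j$ is elementary.*

*Then $C_c^\infty(\omega)$ contains an infinite-dimensional space of invisible functions, and (1) is not approximately $\omega$-controllable. In particular, finitely many actuators with supports of zero length control no open subregion.*

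**Theorem 3.3.** *Let $\Omega=(0,a_1)\times(0,a_2)$ be any rectangle, with the single actuator*
$$
\langle g,f\rangle=\int_0^{a_1}f(x_1,0)\sum_{j\in\mathbb Z}e^{-j^2}\cos\frac{j\pi x_1}{a_1}\,dx_1. \tag{7}
$$
*Then (1) is approximately $\omega$-controllable for every Lipschitz open set $\omega\subset\Omega$ whose closure misses some segment $[0,a_1]\times\{h\}$ with $0\le h\le a_2$.*

The arithmetic condition in $(H_2)$ cannot be dropped. On a rectangle with $(a_1/a_2)^2\notin\mathbb Q$ the spectrum is simple, so by (2) a Dirac mass at a corner has no nonzero invisible function.

### 3.1. Actuators carried by a curve

The density in (6) has poles at $s=5,10,15,\dots$, beyond the end of the filament. We show that they play the role of infinitely many independent pointwise actuators at the points $c(5j)$, although most of these points lie outside $\Omega$.

**Proposition 3.4.** *Let $g$ be given by (6) with $r=1$, and let $\varphi$ be a distribution on $\mathbb R^n$ supported in $\overline{B(0,1)}$. If $\langle\varphi,K*g\rangle=0$ for every radial $K\in C_c^\infty(B(0,4))$, then $\varphi=0$.*

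*Proof.* **Step 1: a change of variable.** Write $c(s)=(s,b(s))$. For $s\ge2$, using $\log N\le N/e$,
$$
|b(s)|^2\le\sum_{N\ge2}N^{-4}<\tfrac19,\qquad |b'(s)|^2\le e^{-2}\sum_{N\ge2}N^{-2}<\tfrac19 .
$$
Let $V=B(0,1.1)$ and $D(x,s)=|x-c(s)|^2$. For $x\in\overline V$ and $s\ge2$,
$$
\tfrac12\partial_sD\ge0.9-\tfrac13\big(1.1+\tfrac13\big)>0,\qquad D(x,2)<10,\qquad D(x,\tfrac92)>11.
$$
So $D(x,\cdot)$ has an inverse $\sigma(x,\cdot)$. The function $\sigma$ is real analytic near $\overline V\times[10,\infty)$, and $2<\sigma(x,\tau)<9/2$ for $10\le\tau\le11$.

Take $K(x)=f(|x|^2)$ with $f\in C_c^\infty(10,11)$. For $x\in V$,
$$
(K*g)(x)=\int f(\tau)\Psi(x,\tau)\,d\tau,\qquad \Psi(x,\tau)=\frac{\partial_\tau\sigma(x,\tau)}{\sin(\pi\sigma(x,\tau)/5)}.
$$
Therefore $H(\tau):=\langle\varphi,\Psi(\cdot,\tau)\rangle$ vanishes on $(10,11)$.

**Step 2: residues.** The intervals
$$
I_l=D(\overline V,5l)=\big[(|c(5l)|-1.1)^2,\ (|c(5l)|+1.1)^2\big],\qquad l\ge1,
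$$
are pairwise disjoint and lie in $(11,\infty)$, because $5l\le|c(5l)|\le5l+1/3$. Fix $j\ge1$ and a number $\tau_*$ between $I_j$ and $I_{j+1}$.

By compactness, for small $\varepsilon>0$ the function $\sigma$ extends to $V\times U$, where
$$
U=(10,\tau_*)+i(-\varepsilon,\varepsilon).
$$
The extension is smooth, holomorphic in $\tau$, and satisfies $\operatorname{Re}\partial_\tau\sigma>0$. Integrating along vertical segments shows that $\sigma(x,\tau)$ is real only when $\tau$ is real. Hence the poles of $\Psi(x,\cdot)$ in $U$ are exactly the points $D(x,5l)\in I_l$, $1\le l\le j$. They are simple, with residues $5(-1)^l/\pi$.

It follows that $H$ is holomorphic in the connected set $U\setminus(I_1\cup\dots\cup I_j)$, so it vanishes there. Integrate $\tau^kH(\tau)$ along a contour in this set that surrounds only $I_j$. The integral commutes with $\varphi$, and we obtain
$$
\big\langle\varphi,\,|\cdot-c(5j)|^{2k}\big\rangle=0,\qquad j\ge1,\ k\ge0. \tag{8}
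$$

**Step 3: conclusion.** The function $P_k(z)=\langle\varphi,|\cdot-z|^{2k}\rangle$ is a polynomial on $\mathbb R^n$. By unique factorization,
$$
P_k(c(s))=\sum_NR_N(s)N^{-s}.
$$
This is a finite sum over distinct positive integers, and the polynomials $R_N$ are the coefficients of $P_k$ with respect to $z_2,\dots,z_n$. If $P_k\ne0$, the nonzero term with the least $N$ dominates as $s\to\infty$, which contradicts (8).

So every $P_k$ vanishes. Then $\varphi*e^{-|\cdot|^2}=\sum_k(-1)^kP_k/k!=0$, and taking Fourier transforms gives $\varphi=0$. ∎

*Proof of Theorem 3.1.* We check the assumptions of Lemma 2.5 for $\omega=\Omega\cap B(0,r)$. They are invariant under dilations, so let $r=1$. For a function $f$ on $\mathbb R^n$, let $f^\sharp$ be the sum of its images under all sign changes of the coordinates $x_i$, $i\in I$.

Let $\chi\in C_c^\infty(\omega)$. The solution of the wave equation in $\mathbb R^n$ with data $(\chi^\sharp,0)$ is smooth and even in these coordinates. For $|t|\le4$ it has compact support in $B(0,5)$. By $(H_1)$, its restriction to $\Omega$ satisfies the Neumann condition, and hence equals $\cos(t\sqrt A)\chi$. We use this fact twice.

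First, $\langle g,\cos(t\sqrt A)\chi\rangle=0$ for $|t|\le1$. Choose an even $\eta\in C_c^\infty(-1,1)$ equal to $1$ near $0$. The identity
$$
S(\tau)=\int_{\mathbb R}G_\tau(t)\cos(t\sqrt A)\,dt,\qquad G_\tau(t)=\frac{e^{-t^2/4\tau}}{\sqrt{4\pi\tau}},
$$
shows that $S(\tau)g=F_\tau(A)g$ in $\omega$, where
$$
F_\tau(\lambda)=\int_{\mathbb R}(1-\eta(t))G_\tau(t)\cos(t\sqrt\lambda)\,dt.
$$
Each derivative of $(1-\eta)G_\tau$ is bounded in $L^1(\mathbb R)$, uniformly in $\tau>0$. Thus $|F_\tau(\lambda)|\le C_N(1+\lambda)^{-N}$ for all $N$, and (5) holds with $\delta=0$.

Second, let $K\in C_c^\infty(B(0,4))$ be radial, and put
$$
\psi(t)=\int_{\mathbb R^{n-1}}K(t,x')\,dx',\qquad F(\lambda)=\int_{-4}^4\psi(t)\cos(t\sqrt\lambda)\,dt.
$$
The Fourier transform of $K$ is $F(|\xi|^2)$, so $F(A)\chi=K*\chi^\sharp$ in $\Omega$. By duality,
$$
F(A)g=(K*g)^\sharp\quad\text{in }\omega. \tag{9}
$$

Now let $\ell\in H^1(\omega)'$ vanish on every $\Pi_\lambda g$. Since $F$ decays rapidly, $\ell(F(A)g)=0$. The formula $\langle\varphi,f\rangle=\ell(f^\sharp|_\omega)$ defines a distribution supported in $\overline{B(0,1)}$. By (9) and Proposition 3.4, $\varphi=0$. The functions $f^\sharp|_\omega$ with $f$ smooth are dense in $H^1(\omega)$, as one sees by even reflection to $B(0,1)$. Hence $\ell=0$, and Lemma 2.5 applies.

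Restriction from $H^1(\omega)$ to a smaller Lipschitz open set is continuous and onto, and so is the trace map to $H^{1/2}(\Gamma)$. For $n\le3$ we have $g\in X^{-2}$, so the final states lie in $H^1(\Omega)$. This gives the remaining assertions. ∎

*Proof of Theorem 3.3.* Write $e_{j,l}$ for $e_k$ with $k=(\pi j/a_1,\pi l/a_2)$, and put $\theta=(a_1/a_2)^2$. We have $\langle g,e_{j,l}\rangle=a_1e^{-j^2}$, which gives (5) with $\delta=3/4$.

Let $\ell\in H^1(\omega)'$ vanish on every $\Pi_\lambda g$. The numbers $\ell_{j,l}=\ell(e_{j,l})$ are even in each index and are $O(1+|j|+|l|)$. By (2),
$$
\sum_{j^2+\theta l^2=\mu}e^{-j^2}\ell_{j,l}=0\qquad\text{for all }\mu. \tag{10}
$$

Let $J\ge0$, and assume inductively that $\ell_{j,l}=0$ whenever $|j|<J$. Use (10) with $\mu=J^2+\theta l^2$, $l\ge1$. A term $(j,l')$ with $|j|>J$ has $|l'|\le l-1$, and therefore $j^2\ge J^2+\theta(2l-1)$. There are at most $4l$ such terms, so
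$$
|\ell_{J,l}|\le C_J\,l^2e^{-\theta(2l-1)}.
$$
Consequently $W(x_2)=\sum_{l\in\mathbb Z}\ell_{J,l}\cos(l\pi x_2/a_2)$ is real analytic.

If $\chi\in C_c^\infty(0,a_2)$ is supported close enough to $h$, then $\chi(x_2)$ vanishes on $\omega$. Expanding $\chi$ in cosines,
$$
0=\ell\Big(\chi(x_2)\cos\frac{J\pi x_1}{a_1}\Big)=\frac1{a_2}\int_0^{a_2}W\chi .
$$
So $W$ vanishes on an interval, hence everywhere, and $\ell_{J,l}=0$ for all $l$. This completes the induction.

The eigenfunctions span a dense subspace of $H^1(\Omega)$, and thus of $H^1(\omega)$. Hence $\ell=0$, and Lemma 2.5 applies. ∎

### 3.2. Actuators of small length

An invisible function will be assembled from many rotated pieces. Each rotation brings new unknowns, while each point of the union of the rotated frequency lattices brings new equations. We therefore need rotated lattices that overlap heavily. For a periodic discrete set $Z\subset\mathbb R^n$, let $\operatorname{dens}Z$ be its number of points per unit volume.

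**Lemma 3.5.** *Assume $(H_2)$ and let $\varepsilon>0$. There is a finite set $\Theta$ of rotations of $\mathbb R^n$ such that the lattices $\rho\Lambda$, $\rho\in\Theta$, have a common sublattice of rank $n$, and*
$$
\operatorname{dens}\bigcup_{\rho\in\Theta}\rho\Lambda<\varepsilon\,\#\Theta .
$$

*Proof.* Identify the plane of the first two coordinates with $\mathbb C$. By $(H_2)$, $\Lambda$ has finite index in a lattice
$$
\Lambda'=\beta\mathcal O\times\Lambda'',\qquad \mathcal O=\mathbb Z[\sqrt{-d}],
$$
with $\beta>0$ and an integer $d\ge1$.

Take distinct primes $p_1,\dots,p_s$ of the form $p_i=x_i^2+dy_i^2$ that do not divide $2d$, and put $\varpi_i=x_i+y_i\sqrt{-d}$. The ideals $(\varpi_i)$ and $(\overline\varpi_i)$ have index $p_i$ in $\mathcal O$. Their sum contains the coprime integers $p_i$ and $2x_i$. Hence all $2s$ of these ideals are pairwise comaximal.

For $E\subset\{1,\dots,s\}$, let $\rho_E$ be multiplication by $\prod_{i\in E}\varpi_i/\overline\varpi_i$ on $\mathbb C$, extended by the identity in the other coordinates. With $w=\prod_i\overline\varpi_i$,
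$$
w\rho_E\mathcal O=\Big(\prod_{i\in E}\varpi_i\prod_{i\notin E}\overline\varpi_i\Big)\mathcal O .
$$
These ideals are distinct and of finite index. So the $2^s$ rotations are distinct, and the lattices $\rho_E\Lambda$ have a common sublattice of rank $n$.

The union of the ideals consists of the elements that are divisible, for each $i$, by $\varpi_i$ or by $\overline\varpi_i$. By the Chinese remainder theorem, its relative density in $\mathcal O$ is $\prod_i(2/p_i-1/p_i^2)$. Since $|w|^2=\prod_ip_i$,
$$
\operatorname{dens}\bigcup_E\rho_E\Lambda\le\operatorname{dens}\bigcup_E\rho_E\Lambda'=2^s\prod_{i=1}^s\Big(1-\frac1{2p_i}\Big)\operatorname{dens}\Lambda' .
$$
By Lemma 2.8, the product can be made arbitrarily small. ∎

Below, $\widehat h(\xi)=\langle h,e^{-ix\cdot\xi}\rangle$.

**Proposition 3.6.** *Assume $(H_2)$. For $r>0$ and $m\ge1$ there is $\kappa_0>0$ with the following property. Let $h_1,\dots,h_m$ be distributions supported in a compact set $K\subset\mathbb R^n$ with $\mathcal H^1_\infty(K)<\kappa_0$. Then every ball $B(x_0,3r)$ contains the support of a nonzero $\varphi\in C_c^\infty(\mathbb R^n)$ such that*
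$$
\sum_{k\in\Lambda,\ |k|^2=\lambda}\widehat h_j(k)\widehat\varphi(k)=0\qquad\text{for all }\lambda\text{ and }j. \tag{11}
$$

*Proof.* Let $B=B(x_0,r)$. By Lemma 3.5, choose $\Theta$ such that $J=\#\Theta$ and $Z=\bigcup_{\rho\in\Theta}\rho\Lambda$ satisfy
$$
8m(2\pi)^n\operatorname{dens}Z<J|B|. \tag{12}
$$
Set $\kappa_0=r/(4Jm)$. Cover $K$ by open balls $B(x_i,r_i)$, $1\le i\le N$, with $\sum_ir_i<\kappa_0$.

**Step 1: a fine grid.** Let $L$ be a common sublattice of rank $n$ of the $\rho\Lambda$, and let
$$
G=\{t\in\mathbb R^n:\ t\cdot z\in2\pi\mathbb Z\text{ for all }z\in L\}.
$$
Replacing $L$ by a large integer multiple makes $G$ as fine as we wish. We may thus assume that, for every $\rho\in\Theta$:

* the ball $\rho B$ contains at least $\frac12|B|\operatorname{dens}G$ points of $G$;
* each $\rho x_i$ is within distance $r_i$ of a point $t_{\rho,i}\in G$.

The set $Z$ is a union of $(2\pi)^n\operatorname{dens}Z\,\operatorname{dens}G$ cosets of $L$.

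Split $h_j$ by a partition of unity subordinate to the cover. Rotate the $i$-th piece by $\rho$ and translate it by $-t_{\rho,i}$. This gives distributions $w_{\rho,j,i}$, supported in $B(0,2r_i)$, with
$$
\widehat h_j(\rho^{-1}z)=\sum_{i=1}^Ne^{-\mathrm it_{\rho,i}\cdot z}\,\widehat w_{\rho,j,i}(z). \tag{13}
$$

**Step 2: monomials of small weight.** Introduce $M=JmN$ indeterminates $Y_{\rho,j,i}$, and give $Y_{\rho,j,i}$ the weight $2r_i$. The weight of a monomial is the sum of the weights of its factors, counted with multiplicity.

Among all monomials of degree $M$, each exponent has mean value $1$, by symmetry. Their mean weight is therefore $2Jm\sum_ir_i<r/2$. Let $\mathcal F$ be the set of multi-indices $\beta$ with $|\beta|=M$ such that $Y^\beta$ has weight less than $r$. By Markov's inequality, $\#\mathcal F\ge\frac12\binom{2M-1}{M}$. Hence the number of monomials of degree $M+1$ is
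$$
\binom{2M}{M+1}=\frac{2M}{M+1}\binom{2M-1}{M}\le4\,\#\mathcal F. \tag{14}
$$

**Step 3: more unknowns than equations.** We seek complex numbers $\mu_{\rho,t,\beta}$ such that the expressions
$$
U_\rho(z,Y)=\sum_{t\in G\cap\rho B}\ \sum_{\beta\in\mathcal F}\mu_{\rho,t,\beta}\,e^{-\mathrm it\cdot z}\,Y^\beta
$$
satisfy, as polynomials in $Y$,
$$
\sum_{\rho:\ z\in\rho\Lambda}\Big(\sum_{i=1}^Ne^{-\mathrm it_{\rho,i}\cdot z}\,Y_{\rho,j,i}\Big)U_\rho(z,Y)=0,\qquad z\in Z,\quad1\le j\le m. \tag{15}
$$
The left side is homogeneous of degree $M+1$ in $Y$, and depends only on the class of $z$ modulo $L$. By (14), this is a homogeneous linear system of at most
$$
4m(2\pi)^n\operatorname{dens}Z\,\operatorname{dens}G\,\#\mathcal F
$$
equations. It has at least $\frac12J|B|\operatorname{dens}G\,\#\mathcal F$ unknowns. By (12), there is a nonzero solution.

**Step 4: substitution of the actuators.** Replacing $Y$ by $\widehat w(z)$ might annihilate all the $U_\rho$, so we differentiate first. For a multi-index $\eta$, put
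$$
v^\eta_\rho=\sum_{t,\beta}\mu_{\rho,t,\beta}\ \delta_t*(\partial_Y^\eta Y^\beta)(w).
$$
Here monomials in the $w_{\rho,j,i}$ are evaluated by convolution, and the empty product is $\delta_0$. By the definition of $\mathcal F$,
$$
\operatorname{supp}v_\rho^\eta\subset\rho B(x_0,2r),\qquad \widehat{v^\eta_\rho}(z)=(\partial_Y^\eta U_\rho)(z,\widehat w(z)).
$$

For $\eta\in\mathcal F$ we have $v^\eta_\rho=\eta!\sum_t\mu_{\rho,t,\eta}\delta_t$, so these distributions are not all zero. Choose $\eta$ with $|\eta|$ minimal such that $v_\rho^\eta\ne0$ for some $\rho$, and write $v_\rho=v_\rho^\eta$.

Apply $\partial_Y^\eta$ to (15), and then set $Y=\widehat w(z)$. By minimality, all terms of the Leibniz formula containing a lower derivative of some $U_\rho$ vanish. In view of (13), what remains is
$$
\sum_{\rho:\ z\in\rho\Lambda}\widehat h_j(\rho^{-1}z)\,\widehat v_\rho(z)=0,\qquad z\in Z,\quad1\le j\le m. \tag{16}
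$$

**Step 5: the function $\varphi$.** For $\psi\in C_c^\infty(B(0,r))$, let
$$
\varphi(x)=\sum_{\rho\in\Theta}(v_\rho*\psi)(\rho x).
$$
Then $\varphi\in C_c^\infty(B(x_0,3r))$ and $\widehat\varphi(k)=\sum_\rho\widehat v_\rho(\rho k)\widehat\psi(\rho k)$. With $z=\rho k$, the sum in (11) becomes
$$
\sum_{z\in Z,\ |z|^2=\lambda}\widehat\psi(z)\sum_{\rho:\ z\in\rho\Lambda}\widehat h_j(\rho^{-1}z)\,\widehat v_\rho(z),
$$
which is zero by (16).

It remains to make $\varphi$ nonzero. Take $\rho_0$ with $v_{\rho_0}\ne0$. For almost every $\xi\in\mathbb R^n$, the points $\rho\xi$ are distinct and $\widehat v_{\rho_0}(\rho_0\xi)\ne0$. Fix such a $\xi$. Exponentials with distinct frequencies are linearly independent on $B(0,r)$. So we can choose $\psi$ with $\widehat\psi(\rho_0\xi)=1$ and $\widehat\psi(\rho\xi)=0$ for $\rho\ne\rho_0$. Then $\widehat\varphi(\xi)\ne0$. ∎

*Proof of Theorem 3.2.* Fix $B(x_0,3r)\subset\omega$. Let $h_j$ be the average of the $2^n$ images of $g_j$ under sign changes of the coordinates. Then $\widehat h_j(k)=\langle g_j,e_k\rangle$, which is even in each $k_i$. By (2),
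$$
\langle\Pi_\lambda g_j,\varphi\rangle=\frac1{|\Omega|}\sum_{k\in\Lambda,\ |k|^2=\lambda}\widehat h_j(k)\widehat\varphi(k).
$$
So (11) says exactly that $\varphi$ is invisible.

In case (i), take $\kappa=2^{-n}\kappa_0$ and apply Proposition 3.6.

In case (ii), the $h_j$ are elementary. Multiplying their polynomials, we find one polynomial $P\ne0$ with $P(\partial)h_j=\sum_iw_{j,i}*f_{j,i}$, as in Definition 2.6. The supports of the finitely many $f_{j,i}$ have zero length, so Proposition 3.6 applies to this family and gives a function $\varphi_0$. Put $\varphi=P(\partial)\varphi_0$, which is nonzero. Then
$$
\widehat h_j\widehat\varphi=\sum_i\widehat w_{j,i}\,\widehat f_{j,i}\,\widehat\varphi_0 .
$$
Each $\widehat w_{j,i}$ is constant on spheres about the origin, so (11) holds.

Since the $g_j$ are real, we may replace $\varphi$ by its real or imaginary part, whichever is nonzero. The functions $\Delta^k\varphi$, $k\ge0$, are invisible, and their Fourier transforms show that they are linearly independent. Lemma 2.4 completes the proof. ∎

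### 3.3. Boundary subregions and reaction terms

From dimension three on, the obstruction also affects boundary subregions.

**Corollary 3.7.** *Assume $(H_2)$ with $n\ge3$, and let $\Gamma$ be an open part of the face $\{x_n=0\}$. Suppose that each $g_j$ is a finite sum of real products $g'\otimes g''$, where $g'$ is elementary on $\mathbb R^{n-1}$ and supported in the closed face, and $g''$ is supported in $[0,a_n]$. Then (1) is not approximately controllable on $\Gamma$.*

*Proof.* The face is a box satisfying $(H_2)$. Theorem 3.2 gives a nonzero $\varphi\in C_c^\infty(\Gamma)$ that is invisible for all the factors $g'$. With the evident notation for the projections of the two factors of $\Omega$,
$$
\int_\Gamma\varphi\,\Pi_\lambda(g'\otimes g'')=\sum_{\lambda'+\lambda''=\lambda}\langle\Pi'_{\lambda'}g',\varphi\rangle\,(\Pi''_{\lambda''}g'')(0)=0 .
$$
If $y_u(T)\in H^1(\Omega)$, its eigenfunction expansion converges in $H^1(\Omega)$. So $\int_\Gamma\varphi\,y_u(T)$ does not depend on $u$. ∎

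For instance, finitely many pointwise actuators control no open part of the boundary of a three-dimensional cube.

The next statement is a classical perturbation argument (cf. [15]). It applies when $n\le3$ to (6), to (7), and to all finite measures on a closed box, since these belong to $X^{-s}$ for $s>n/2$.

**Proposition 3.8.** *Let $g_j\in X^{-s}$ with $0\le s<2$, and let $f:\mathbb R\to\mathbb R$ be bounded and Lipschitz. The system obtained by adding $f(y)$ to the right side of (1) is approximately $\omega$-controllable if and only if (1) is.*

*Proof.* By (4), the linear solution $y_u$ lies in $L^1(0,T;L^2(\Omega))$ and depends continuously on $u$. The semilinear mild solution is $y_u+z_u$, where
$$
z_u(t)=\int_0^t\mathbb P_\alpha(t-\tau)f\big(y_u(\tau)+z_u(\tau)\big)\,d\tau .
$$
This equation is a contraction in $L^1(0,T;L^2(\Omega))$ with an exponential weight in time. So $z_u$ exists, is unique, and is continuous in $u$. Since $f$ is bounded, (4) shows that $u\mapsto z_u(T)$ is continuous and bounded with values in $X^{3/2}$. Its range is thus relatively compact in $H^1(\Omega)$.

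Suppose that (1) is not approximately $\omega$-controllable. Then a nonzero functional on $H^1(\omega)$ is constant on the linear final states. It is bounded on the semilinear ones, so they are not dense.

Conversely, let $y_d\in H^1(\omega)$ and $\varepsilon>0$, and put
$$
R(u)=y_d-\big(\mathbb P_\alpha(T)y_0+z_u(T)\big)|_\omega.
$$
By compactness, all $R(u)$ lie within $\varepsilon$ of a finite-dimensional space $E\subset H^1(\omega)$ of states reached by (1) from zero. Choose a control $u(e)$ that reaches $e\in E$ and depends linearly on $e$. Let $p_E$ be the orthogonal projection on $E$. The bounded continuous map $e\mapsto p_ER(u(e))$ has a fixed point, by Brouwer's theorem. The corresponding final state is within $\varepsilon$ of $y_d$. ∎

Several tools of this section have a history. The polynomials $P_k$ in Proposition 3.4 come from the study of spherical means by Lin and Pinkus and by Agranovsky and Quinto (see [1]). The passage from waves to diffusion is Kannai's formula [13]. The rotations in Lemma 3.5 are the coincidence rotations of crystallography [3]. Assembling a function from isometric copies recalls Buser's transplantation [6], and the count of unknowns is in the spirit of Tamari's argument for common multiples in group rings [16] (see also [5]). To our knowledge, the use of the poles of a density as additional actuators is new, as is the weighted count that brings in the length of the support.

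## 4. Application to a Population Model

The logistic model of [17, Section 4] is posed on $\Omega=(0,\pi)^2$, which satisfies $(H_2)$. Its linear part is (1). Linearizing at either constant equilibrium only adds a constant to $\Delta$. This does not change the projections $\Pi_\lambda$, so the negative conclusions below hold for these linearizations too.

### 4.1. Example 1: Zonal Actuator

In [17, Section 4.1], $g=\chi_D$ with $D=[0.5,1]\times[0.7,1]$. The distribution $\partial_1\partial_2g$ is a combination of four Dirac masses, so $g$ is elementary. By Theorem 3.2, the system is not approximately $\omega$-controllable for any $\omega$. Moving or enlarging $D$ does not help. Nor does adding finitely many other rectangles, discs or finite element profiles.

### 4.2. Example 2: Pointwise Actuator

In [17, Section 4.2], $g=\delta_{(0,0.5)}$. Its support has zero length, and the conclusion is the same.

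Thus the assumption of [17, Theorem 3.3] holds in neither example. This is compatible with small numerical errors for a particular target. It also does not exclude controllability on a segment $\Gamma$ of the boundary. It does show that such a property cannot be deduced from controllability of the linear part in an internal subregion.

### 4.3. Example 3: Filament Actuator

Hypothesis $(H_1)$ holds at the origin with $I=\{1,2\}$ and $r=0.6$, since $5r<\pi$. The actuator (6) is then carried by the arc
$$
\big\{(0.6\,s,\ 0.6\cdot2^{-s}):\ 2\le s\le4.5\big\}.
$$
The rectangles $(0,0.3)\times(0,0.5)$ and $(0,0.3)\times(0,0.4)$, used in the two examples of [17], lie in $B(0,0.6)$. By Theorem 3.1, this one actuator controls both approximately, as well as $\Gamma=\{0\}\times(0,0.5)$. The boundary actuator (7) controls every subregion $(0,\pi)\times(0,h)$ with $0<h<\pi$.

## 5. Conclusion

On squares and cubes, finitely many scalar inputs acting on a set of zero length control no open subregion, while one input acting on a suitable arc controls a small one. The critical dimension of the support is therefore one, whatever the dimension of the cube. On the square, the same threshold holds for every Lipschitz subregion compactly contained in the domain.

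Three questions remain open. Outside rectangles, our positive result is local, and we do not know whether finitely many filaments can control every relatively compact subregion. The constant $\kappa$ of Theorem 3.2 is far smaller than the length of the filament (6), so the optimal length is undetermined. Finally, Proposition 3.8 covers bounded reaction terms only, and the effect of the quadratic logistic term on the invisible functions is not settled here.
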